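# REWIND: Running the Viterbi Algorithm Backwards in Linear Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a decoder with room for only a few rows of the Viterbi table report the alternatives to its best path? Soft outputs, lattices and N-best lists can all be obtained by reading the table from its last row to its first. For a Hidden Markov Model (HMM) with $K$ states, $|E|$ transitions and $T$ observations, checkpointing supplies the rows in this order using either $\Theta(K\log T)$ memory and a logarithmic slowdown, or $O(K)$ memory and a slowdown polynomial in $T$. SIEVE-Middlepath combines the smaller memory with the smaller slowdown, but returns one path.

We show that the entire table is available at the same cost. For every HMM, given re-readable input and exact (e.g., fixed-point) arithmetic on log-probabilities, our algorithm REWIND outputs all rows in reverse order in $O(|E|T\log T)$ time, using $O(K+\log T)$ words of logarithmic size. It yields exact max-marginals and state-level lattices within these bounds, and the $N$ best paths with $O(N)$ more words and $O(NT)$ more time. With $O(qK+\log T)$ words, $2\le q\le T$, the time falls to $O(|E|T\log_q T)$. We prove, without complexity assumptions, that this tradeoff is optimal for producing the rows or the max-marginals in this order on sparse HMMs with $\log T\le K\le T^{O(1)}$, even for randomized algorithms.

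## CCS CONCEPTS

• **Theory of computation** → Dynamic programming; Cell probe models and lower bounds.

## KEYWORDS

Viterbi decoding, max-marginals, lattices, residuation, time–space tradeoffs

## 1 INTRODUCTION

The Viterbi algorithm [24] computes the best explanation of an observation sequence under an HMM. Many systems also need its competitors. A speech recognizer passes a *lattice* of hypotheses to a stronger language model [20]. An iterative channel decoder needs the reliability of each decision [14, 21]. A list decoder tests several candidates against an outer code [22]. These tasks combine the score of the best path *into* a state with that of the best path *out of* it. The two scores are computed in opposite directions, so one of the two computations has to be replayed in reverse.

Ciaperoni et al. [5] asked how to bring speech recognition to devices with little memory. Their algorithm SIEVE recovers the best path while holding a constant number of rows. It relies on the fact that, once a state of that path is known, the rest of its row can be forgotten. When alternatives matter, any entry of the row may be needed later, and the recursion has to keep a whole row at each level. The result is logarithmic checkpointing [2, 11, 12], which has been used to construct speech lattices [26]. Better scheduling cannot remove the stack of rows, because optimal checkpointing schedules are known [13, 18].

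In this paper we remove the stack by undoing Viterbi steps. A maximum cannot be inverted. However, a backward sweep with *minima and differences* restores every score that still has a descendant in the current row. A checkpoint then shrinks to one bit per state, plus the scores whose descendants died out recently. We show that few such scores need to be held at any time, over all levels of the recursion together.

| Method | Output | Words | Time |
|---|---|---|---|
| Full table [24] | all rows | $O(KT)$ | $O(\lvert E\rvert T)$ |
| Logarithmic checkpointing [2, 11, 12] | all rows | $O(K\log T)$ | $O(\lvert E\rvert T\log T)$ |
| Constantly many checkpoints [13] | all rows | $O(K)$ | $\lvert E\rvert T^{1+\Omega(1)}$ |
| SIEVE-Middlepath [5] | one path | $O(K+\log T)$ | $O(\lvert E\rvert T\log T)$ |
| **REWIND** | **all rows** | $O(K+\log T)$ | $O(\lvert E\rvert T\log T)$ |

**Table 1: Worst-case bounds on general HMMs, counting recursion stacks.**

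Our algorithms are deterministic, apply to every HMM, and assume exact arithmetic. We prove the following.

* REWIND reverses the table in $O(|E|T\log_q T)$ time and $O(qK+\log T)$ words, for any integer $2\le q\le T$ (Theorem 1). Table 1 shows the case $q=2$.
* The saving does not depend on packing bits into words. A variant stores only $O(K)$ scores, $O(K)$ state indices and $O(\log T)$ counters, and takes $O(|E|T\log^3T)$ time (Theorem 2).
* Max-marginals and state-level lattices cost no more than the reversal. An $N$-best list adds $O(N)$ words and $O(NT)$ time (Theorem 3).
* For $\log T\le K\le T^{O(1)}$ and $|E|=O(K)$, any algorithm that emits the rows or the max-marginals in reverse order with $O(qK)$ words of $\Theta(\log T)$ bits needs $\Omega(KT\log_qT)$ time (Theorem 4).

## 2 BACKGROUND AND RELATED WORK

An HMM has initial probabilities $\pi$, transition probabilities $A$ and emission probabilities or densities $B$. Let $E$ be its set of nonzero transitions, so $|E|\ge K$. We number the observations $y_0,\dots,y_{T-1}$, with $T\ge2$, and call their positions *frames*. Logarithms are to base 2 unless a base is shown.

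### 2.1 The Viterbi Table

The *trellis* has a cell $(t,j)$ for each frame $t$ and state $j$. The edge from $(t-1,i)$ to $(t,j)$ has weight $w_t(i,j)=\log A_{ij}+\log B_{jy_t}$. Edges of weight $-\infty$ are regarded as absent. The rows of the Viterbi table are

$$x_0(j)=\log\pi_j+\log B_{jy_0},\qquad x_t(j)=\max_i\{x_{t-1}(i)+w_t(i,j)\}.\tag{1}$$

**Problem 1 (reversal).** *Output $x_{T-1},x_{T-2},\dots,x_0$, in this order.*

Let $\beta_t(i)$ be the largest weight of a path from $(t,i)$ to the last frame. The *max-marginal* of a cell or edge is the score of the best complete path through it. It equals $x_t(i)+\beta_t(i)$ for a cell and $x_{t-1}(i)+w_t(i,j)+\beta_t(j)$ for an edge.

**Problem 2 (soft decoding).** *For $t=T-1,\dots,0$, output the max-marginals of the $K$ cells of frame $t$.*

Our algorithms allow arbitrary weights $w_t(i,j)$. They therefore also apply to linear-chain conditional random fields, to the rounds of Bellman–Ford, and to any other dynamic program of the form (1).

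### 2.2 Cost Model

The input is read-only, and each weight can be read in constant time. The output is a write-only stream. Neither counts as working memory. Scores are added, subtracted and compared exactly. On the word RAM, we take them to be fixed-point numbers such that a sum of $O(T)$ of them fits in $O(1)$ words, each of $\Omega(\log(KT))$ bits. Floating-point log-probabilities must first be rounded to fixed point.

A *step* is $O(|E|)$ work, the cost of one application of (1).

### 2.3 Space-Efficient Variants

**One path.** Hirschberg [15] recovers an alignment in linear space by divide and conquer. SIEVE [5] brings this approach to HMMs. Later work adds beam search [6] and parallel subtasks [8]. Nye [19] treats traceback for general dynamic programs of bounded width. The on-line Viterbi algorithm [23] frees memory when surviving paths merge, but needs $\Theta(KT)$ space in the worst case. All of these return a single path.

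**All rows.** Checkpointing stores some rows and recomputes the others forwards [2, 11, 12, 26]. With $c$ stored rows and at most $r$ executions of each step, it reverses about $\binom{c+r}{c}$ frames, and no schedule does better [13, 18]. A logarithmic slowdown therefore requires $\Omega(\log T)$ rows, and a polylogarithmic one requires $\Omega(\log T/\log\log T)$ rows. To our knowledge, these are the best previous worst-case bounds for Problems 1 and 2. Chao [4] computes near-optimal alignments in linear space, using the geometry of the alignment grid.

**Inverting steps.** Turbo decoders have recomputed state metrics in reverse by solving the small equations of a convolutional-code trellis, storing some metrics to keep the inversion reliable [16, 25]. Maclaurin et al. [17] likewise store what a nearly invertible computation loses. We share this idea. Our substitute for an inverse is *residuation*, a classical tool of max-plus algebra [1, 7], and our survivor sets come from the back-pointer tree also used in [23]. The new ingredients are the compressed checkpoints, the schedules that keep their total size linear on every input, and the matching lower bound.

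| Symbol | Meaning |
|---|---|
| $x_t$ | row $t$ of the Viterbi table |
| $F_{a,t}$; $R_{a,t}$ | forward sweep; residual sweep |
| $S(a,t)$ | states of frame $a$ with a descendant in frame $t$ |
| $q$; $L$ | memory parameter; number of levels |
| $[h_\ell,e_\ell]$ | frames covered by the record of level $\ell$ |

**Table 2: Notation.**

## 3 THE REWIND ALGORITHM

We first determine which scores of an earlier row can be restored from a later one. We then arrange to store only the remaining scores that will soon be needed.

### 3.1 Undoing Viterbi Steps

For $a\le t$, let $M_{a,t}(i,j)$ be the largest weight of a path from $(a,i)$ to $(t,j)$. Define

$$F_{a,t}z\,(j)=\max_i\{z(i)+M_{a,t}(i,j)\},\qquad R_{a,t}z\,(i)=\min_j\{z(j)-M_{a,t}(i,j)\}.$$

Both range over pairs joined by a path. An empty maximum is $-\infty$ and an empty minimum is $+\infty$. Each operator is an extremum over paths, so it is the composition of its one-frame instances. It can thus be evaluated in $O(t-a+1)$ steps with $O(K)$ scores, without forming $M_{a,t}$.

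A cell $(t,j)$ is *finite* if $x_t(j)>-\infty$. The *parent* of a finite cell with $t\ge1$ is the cell $(t-1,i)$ with the smallest $i$ attaining the maximum in (1). Parents define a forest on the finite cells. We count a cell as its own ancestor.

**Definition 1 (Survivor).** *For $a\le t$, the set $S(a,t)$ consists of the states $i$ such that $(a,i)$ is an ancestor of a finite cell of frame $t$. A state in $S(a,t-1)\setminus S(a,t)$* dies *at $t$, relative to $a$.*

The set $S(a,t)$ shrinks as $t$ grows. A forward sweep computes it by labelling each cell with its ancestor in frame $a$. The next lemma collects standard facts about residuation.

**Lemma 1.** *Fix $a$, and write $\bar x^{\,t}=R_{a,t}x_t$ for $t\ge a$.*

1. *$x_a=\bar x^{\,a}\le\bar x^{\,a+1}\le\bar x^{\,a+2}\le\cdots$ entrywise.*
2. *$\bar x^{\,t}(i)=x_a(i)$ for every $i\in S(a,t)$.*
3. *If $z$ has no entry $+\infty$, $z\le\bar x^{\,t}$, and $z=x_a$ on $S(a,t)$, then $F_{a,t}z=x_t$.*

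**Proof.** (1) Equation (1) gives $x_{t+1}(j)-w_{t+1}(i,j)\ge x_t(i)$ on every edge. Hence $R_{t,t+1}x_{t+1}\ge x_t$. Now apply the monotone operator $R_{a,t}$.

(2) If $(a,i)$ is an ancestor of $(t,j)$, then $M_{a,t}(i,j)=x_t(j)-x_a(i)$. So $\bar x^{\,t}(i)\le x_a(i)$, and part 1 gives equality.

(3) Since $z\le\bar x^{\,t}$, we have $z(i)+M_{a,t}(i,j)\le x_t(j)$ for all joined pairs. If $x_t(j)$ is finite, its ancestor in frame $a$ attains equality. □

The residual sweep can overestimate the states that did not survive, and these errors matter. Take two states with self-loops of weight 0, an edge of weight $w_t(1,2)=t$, and $x_0=(0,0)$. Then $x_t=(0,t)$ and $R_{0,t}x_t=(0,t)$. A forward sweep from this vector is wrong at every frame before $t$. Replacing its second entry by $-\infty$ makes the sweep correct from frame 1 on.

**Definition 2 (Seed).** *For $a\le h$, an* $h$-seed at $a$ *is a vector $z\le x_a$ that equals $x_a$ on $S(a,h)$.*

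An $h$-seed is also an $h'$-seed for every $h'\ge h$.

**Lemma 2.** *Let $z$ be an $h$-seed at $a$. Then $F_{a,u}z$ is an $h$-seed at $u$ for $a\le u\le h$, and equals $x_u$ for $u\ge h$. Moreover, the sweep from $z$ finds the true ancestors, back to frame $a$, of all finite cells of frames $h$ and later.*

**Proof.** By monotonicity, no computed score exceeds the true one. Call a cell *relevant* if it is an ancestor of a finite cell of frame $h$ or later. The parent of a relevant cell is relevant, and the relevant cells of frame $a$ have their true scores.

Suppose the relevant cells of frame $u-1$ have their true scores, and take a relevant cell of frame $u$. Its parent offers the true maximum. Every state of smaller index offers strictly less, as it did in the true table. So the cell receives its true score and its true parent. The claims follow by induction. □

### 3.2 Compressed Checkpoints

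Fix an integer $2\le q\le T$, and set $L=\lceil\log_qT\rceil$ and $\mu=\lfloor qK/L\rfloor$.

For $0\le\ell\le L$ and $d=q^\ell$, the *blocks* of level $\ell$ are the intervals $(s,s+d]$, where $s\ge0$ is a multiple of $d$. We call $s$ the *start* of the block and $a=\max\{0,s-d\}$ its *anchor*. We write $s_\ell(t)$ and $a_\ell(t)$ for the start and anchor of the level-$\ell$ block containing $t$. Both are nonincreasing in $\ell$.

The anchor lies a full block length before the start so that short branches of the forest die before the block begins. Their scores are never stored at this level.

**Definition 3 (Event).** *An* event *of level $\ell$ at frame $u$ is a triple $(u,i,x_a(i))$, where $a=a_\ell(u)$ and state $i$ dies at $u$ relative to $a$.*

**Definition 4 (Record).** *Let $\ell<L$, and let $(h,e]$ be a possibly empty interval inside one block of level $\ell+1$. The level-$\ell$* record *for $[h,e]$ contains:*

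* *all events of level $\ell$ at frames in $(h,e]$, in order of frame;*
* *for each level-$\ell$ block $(s,s+d]$ that meets $(h,e]$, with anchor $a$, the set $S(a,\min\{e,s+d\})$ as a $K$-bit* mask.

Two procedures convert between records and seeds.

**Decode.** Given the record and the row $x_t$ for some $t\in(h,e]$, let $(s,s+d]$ be the block containing $t$ and let $a$ be its anchor. Compute $R_{a,t}x_t$ and keep its entries on the mask of this block. Insert the scores of the block's stored events. Set all other entries to $-\infty$.

The mask is contained in $S(a,t)$, so the entries kept are exact by Lemma 1(2). The mask and the states of these events together form $S(a,\max\{h,s\})$. Thus Decode returns a $\max\{h,s\}$-seed at $a$. A block has at most $K$ events, so Decode takes $O(q^\ell)$ steps.

**Build.** Given $t$, a frame $g$ with $s_{\ell+1}(t)\le g\le t-1$, and a $g$-seed at $a_{\ell+1}(t)$, let $e=t-1$. Let $h\in[g,e]$ be least such that $(h,e]$ has at most $\mu$ events of level $\ell$. Build returns the level-$\ell$ record for $[h,e]$.

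To do so, it sweeps a copy of the seed forward to frame $e$. For the current and the next level-$\ell$ block, it keeps the vector computed at the anchor and the ancestor labels relative to that anchor. By Lemma 2, the labels give $S(a,u)$ correctly for $u\ge g$, and the saved scores of these states are exact. Hence the sweep sees every event in $(g,e]$ and every required mask. A first sweep counts the events. A second skips frames until at most $\mu$ events remain, and stores the rest with their masks. Build takes $O(q^{\ell+1})$ steps and $O(K)$ scratch words.

Algorithm 1 keeps the current row and one record per level. To move back one frame, it decodes the lowest record that reaches that frame, and rebuilds the records below it.

**Algorithm 1** REWIND

```
1: h[L] ← 0;  h[ℓ] ← T for all ℓ < L
2: for t = T, T−1, …, 1 do
3:     m ← least ℓ such that h[ℓ] < t
4:     if m = L then z ← x_0                    ▷ from the input
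5:     else z ← Decode(record[m], t, x_t)       ▷ seed at a_m(t)
6:     for ℓ = m−1, …, 0 do
7:         sweep z forward to frame a_{ℓ+1}(t)
8:         g ← max{ s_{ℓ+1}(t), h[ℓ+1] }
9:         (record[ℓ], h[ℓ]) ← Build(ℓ, t, g, z)
10:    sweep z forward to frame t−1
11:    output z and keep it as x_{t−1}; discard x_t
```

### 3.3 Correctness and Complexity

A single level may have many events. The next lemma shows that the levels cannot all have many.

**Lemma 3.** *Let $n_\ell$ be the total number of events of level $\ell$. Then $\sum_{\ell<L}q^\ell n_\ell\le 6KT$.*

**Proof.** The first block of each level has at most $K$ events. These blocks contribute at most $K\sum_{\ell<L}q^\ell\le2KT$.

Define the *height* of a finite cell as the largest distance, in frames, to one of its descendants. Consider an event for state $i$ in a block $(s,s+d]$ with $s\ge d$, so that $a=s-d$. The cell $(a,i)$ has a descendant in frame $s$, and none in frame $s+d$ or later. Choose a forest path from $(a,i)$ to frame $s$, and charge the event to the cells of this path in frames $a,\dots,a+\lfloor d/2\rfloor$. There are at least $d/2$ of them, and their heights lie in $[d/2,2d)$.

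At a fixed level, no cell is charged twice. Different blocks charge disjoint sets of frames, and different cells of one anchor have disjoint sets of descendants. Moreover, a given height lies in $[d/2,2d)$ for at most two powers $d$ of $q$. So there are at most $2KT$ charges, and these events contribute at most $4KT$. □

**Theorem 1.** *In the model of Section 2.2, for every HMM and every integer $2\le q\le T$, REWIND solves Problem 1 in $O(|E|T\log_qT)$ time using $O(qK+\log T)$ words.*

**Proof.** *Correctness.* We maintain the following invariant at the start of each iteration $t<T$:

* the current row is $x_t$;
* each level $\ell<L$ holds its record for an interval $[h_\ell,e_\ell]$ containing $t$;
* $h_0\ge h_1\ge\dots\ge h_L=0$.

If $m<L$, then $t\in(h_m,e_m]$, so Decode applies. Whether or not $m=L$, the vector $z$ is an $h'$-seed at $a_m(t)$, where $h'=\max\{h_m,s_m(t)\}\le t-1$. This includes the first iteration, in which $m=L$.

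The first value of $g$ in Line 8 is $h'$. The later values are no smaller and are at most $t-1$. By Lemma 2, every call to Build therefore receives a $g$-seed, and Line 10 produces $x_{t-1}$. The rebuilt records end at $t-1$ and satisfy $h_\ell\ge h_{\ell+1}$. The other records have $h_\ell\le h_m\le t-1$. The invariant is restored.

*Space.* The records hold at most $L\mu\le qK$ events. They also hold at most $qL$ masks, that is, $O(q\log T)$ bits or $O(q)$ words per state. Interval endpoints take $O(L)$ words, and scratch space takes $O(K)$.

*Time.* An iteration costs $O(q^m)$ steps, since the costs of its calls to Build form a geometric series. The first iteration costs $O(T)$ steps, as no sweep is longer than $T$. All iterations with $m=0$ together also cost $O(T)$.

Consider any other iteration, with $m=\ell+1$. Then $h_\ell=t>h_{\ell+1}$. The value $h_{\ell+1}$ has not changed since record $\ell$ was built, because rebuilding a level rebuilds all lower ones. Let $g$ be the value passed to that call of Build. There are two cases.

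If $h_\ell=g$, then $g>h_{\ell+1}$, so $t$ is the start of a block of level $\ell+1$. There are at most $T/q^{\ell+1}$ such iterations. They cost $O(T)$ steps per level.

If $h_\ell>g$, minimality of $h_\ell$ implies that $[t,e_\ell]$ has more than $\mu$ events of level $\ell$. All later records of this level end before $t$, so these intervals are disjoint. There are thus at most $n_\ell/(\mu+1)$ such iterations. By Lemma 3, their total cost is of order

$$\sum_{\ell<L}\frac{q^{\ell+1}n_\ell}{\mu+1}\le\frac{6qKT}{\mu+1}\le 6TL.$$

Altogether REWIND takes $O(TL)=O(T\log_qT)$ steps. □

### 3.4 REWIND-Maskless

With $q=2$, the masks take $\Theta(\log T)$ bits per state. We now show that they can be dispensed with, at a polylogarithmic cost in time.

The example of Section 3.1 suggests a way to recognize false entries. The estimate $\bar x^{\,t}(i)$ of a survivor stays constant as $t$ grows, whereas the false entry in the example keeps rising. We may therefore compute the estimate from two frames and trust the entries that agree. A false entry can also stop rising, but it makes its *last* change only once.

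Fix an interval $[a,c]$ and use the notation of Lemma 1. State $i$ *settles* at the first frame $t\in[a,c]$ with $\bar x^{\,t}(i)=\bar x^{\,c}(i)$. Deaths are relative to $a$.

**Definition 5 (Patch).** *For $[b,e]\subseteq[a,c]$, the* patch *of $[b,e]$ consists of the pairs $(i,x_a(i))$ for all states $i$ that die in $(b,c]$ or settle in $(b,e]$.*

**Lemma 4.** *From the patch of $[b,e]$ and any row $x_t$ with $t\in[b,e]$, one can compute $x_b$ in $O(c-a+1)$ steps with $O(K)$ scores.*

**Proof.** Sweep forward to obtain $x_e$ and $x_c$, and compute $\bar x^{\,e}$ and $\bar x^{\,c}$. Define

$$z(i)=\begin{cases}x_a(i)&\text{if }i\text{ is in the patch},\\ \bar x^{\,c}(i)&\text{if not, and }\bar x^{\,e}(i)=\bar x^{\,c}(i)\text{ is finite},\\-\infty&\text{otherwise.}\end{cases}$$

We first check that $z\le\bar x^{\,b}$. In the first case this follows from Lemma 1(1). In the second, state $i$ settles by frame $e$ but not in $(b,e]$, so $\bar x^{\,b}(i)=\bar x^{\,c}(i)$. The third case is trivial.

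Next let $i\in S(a,b)$. Either $i$ is in the patch, or $i\in S(a,c)\subseteq S(a,e)$. In the latter case Lemma 1(2) gives $\bar x^{\,e}(i)=\bar x^{\,c}(i)=x_a(i)$. So $z=x_a$ on $S(a,b)$. Lemma 1(3) now gives $F_{a,b}z=x_b$. □

Let $\lambda=\max\{2,\lceil\log T\rceil\}$ and $\kappa=\lfloor K/\lambda\rfloor$. Call $[b,e]$ *quiet* if at most $\kappa$ states die in $(b,e]$ and at most $\kappa$ settle there.

REWIND-Maskless is recursive, and all calls share one row register and the scratch space. A call on $[a,c]$ starts with $x_c$ in the register, outputs $x_c,\dots,x_a$, and ends with $x_a$ in the register. The root call is on $[0,T-1]$, after one forward sweep. If $a=c$, the call outputs the register. Otherwise it sets $n=c-a+1$ and $e=c$, and repeats the following while $e\ge a$.

1. Obtain $x_a$. The root reads it from the input. Any other call applies Lemma 4 to the register and to the patch its parent made for it.
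2. Find the least $b\ge a$ such that $[b,e]$ is quiet and has at most $\lceil n/\lambda\rceil$ frames.
3. Store the patch of $[b,e]$, put $x_e$ in the register, and discard $x_a$.
4. Recurse on $[b,e]$, delete its patch, and set $e=b-1$.

**Theorem 2.** *For every HMM, with exact arithmetic, REWIND-Maskless solves Problem 1 in $O(|E|T\log^3T)$ time. It stores $O(K)$ scores, $O(K)$ state indices and $O(\log T)$ counters.*

**Proof.** *Correctness.* Whenever a call executes item 1, the register holds a row of that call's interval, so Lemma 4 applies. A single frame is quiet, so item 2 succeeds. The children partition $[a,c]$ and are visited from right to left. Correctness follows by induction. The recursion depth is at most $\lceil\log_\lambda T\rceil\le\lambda$.

*Space.* For $I=[a,c]$ let $r(I)=|S(a,c)|$, and consider a child $I'=[b,e]$. Every state of $S(a,e)$ is the ancestor of some state of $S(b,e)$, so $|S(a,e)|\le r(I')$. Since $I'$ is quiet, its patch has size at most

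$$|S(a,b)|-|S(a,c)|+\kappa\;\le\;|S(a,e)|-r(I)+2\kappa\;\le\;r(I')-r(I)+2\kappa .$$

These bounds telescope along the active calls. All stored patches together have at most $K+2\kappa\lambda\le3K$ entries. Each active call also keeps $O(1)$ counters.

*Time.* At most $\lambda$ children of a call have the full permitted length, and one begins at $a$. For any other child, $[b-1,e]$ is not quiet, so more than $\kappa$ deaths or settlements occur in $[b,e]$. Each state dies at most once and settles once. Hence there are at most $2K/(\kappa+1)\le2\lambda$ such children, and $O(\lambda)$ children in all.

Given $x_a$, testing quietness or forming a patch takes $O(n)$ steps. Quietness is monotone in $b$, so item 2 needs $O(\lambda)$ tests by binary search. Items 2 and 3 therefore cost $O(\lambda^2n)$ steps per call. The children of the call execute item 1 a total of $O(\lambda^2)$ times, at $O(n)$ steps each. The intervals at one depth are disjoint, so each depth costs $O(\lambda^2T)$ steps. □

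### 3.5 Soft Outputs, Lattices and N-Best Lists

For $\Delta\ge0$, the *state-level $\Delta$-lattice* consists of the trellis edges that lie on a complete path scoring within $\Delta$ of the optimum.

**Theorem 3.** *In the model of Section 2.2, for every HMM:*

1. *all cell and edge max-marginals, and the state-level $\Delta$-lattice for any given $\Delta$, can be output in $O(|E|T\log T)$ time with $O(K+\log T)$ words;*
2. *$N$ best paths (all paths, if there are fewer) can be output in $O(|E|T\log T+NT)$ time with $O(K+N+\log T)$ words.*

*The output is produced frame by frame, from the last to the first.*

**Proof.** (1) Run REWIND with $q=2$, and compute $\beta_{T-1},\beta_{T-2},\dots$ alongside it by the usual backward recursion. Two consecutive rows of each kind give all max-marginals of a frame. The optimum is $\max_jx_{T-1}(j)$, and an edge belongs to the lattice exactly when its max-marginal is within $\Delta$ of this value.

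(2) Add a source before frame 0 and a sink after frame $T-1$, so that the parent edges form a tree. Following Eppstein [9], call every other edge with a finite max-marginal a *sidetrack*. Order the sidetracks by decreasing max-marginal, breaking ties in favour of later frames. Let $X$ consist of the first $N$, or of all of them if there are fewer. We find $X$ during the run of part 1, using a buffer of $2N$ entries and linear-time selection whenever it fills.

We claim that the tree together with $X$ contains a set of $N$ best paths. This is clear if $X$ contains every sidetrack. Otherwise, for $f\in X$, let $P_f$ follow the tree to the tail of $f$, take $f$, and continue optimally. Its score is the max-marginal of $f$. Any other sidetrack on $P_f$ lies in a later frame and has at least this max-marginal, so it belongs to $X$. The $N$ paths $P_f$ are distinct, because their earliest sidetracks differ. No path using a sidetrack outside $X$ scores more than any of them. This proves the claim.

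Mark the source, the sink and the endpoints of the edges of $X$. One forward sweep with labels finds the nearest marked proper ancestor of each marked node other than the source. Joining these pairs and adding $X$ gives a weighted acyclic graph of size $O(N)$. Tracing back from the sink shows that its source–sink paths correspond bijectively to those of the tree together with $X$.

We apply Eppstein's algorithm [9] to the reverse of this graph, with negated weights. Given an acyclic graph with $m$ edges and a shortest-path tree, it finds $N$ shortest paths in implicit form in $O(m+N)$ time and space. Each path other than the tree path is represented by an earlier listed path and one further sidetrack. In our orientation, the new path agrees with the earlier one from the sink back to the head of that sidetrack, takes the sidetrack, and then follows parent edges.

A second run of REWIND supplies the parent edges frame by frame. We keep the current state of each of the $N$ paths and update these states in listed order, in $O(N)$ time per frame. □

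## 4 A MATCHING LOWER BOUND

Optimality results for checkpointing assume that rows are stored whole and recomputed forwards, and REWIND does neither. We now prove a bound that makes no assumption about what the memory contains. The emission scores are given as a read-only table with one entry per cell. The proof combines memory snapshots, as in Borodin and Cook [3], with geometrically growing time scales, as in Fredman and Saks [10].

**Theorem 4.** *Let $\log T\le K\le T^{O(1)}$ and $2\le q\le T$. Consider a randomized word-RAM algorithm with $O(qK)$ words of $\Theta(\log T)$ bits. Suppose it solves Problem 1, or Problem 2, with probability at least $1/2$ on every instance with $|E|=O(K)$ and $O(\log T)$-bit scores. Then its worst-case running time is $\Omega(KT\log_qT)$.*

**Proof.** We may assume that $T$ is large and that the running time is at most $KT\log T$. Let $\lambda=\lceil\log T\rceil$, $n=\lfloor(T-1)/2\rfloor$ and $C=c_0q$, where the integer constant $c_0$ is chosen below. Define the scales

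$$d_1=2\lceil\sqrt T\rceil,\qquad d_{\ell+1}=(C+2)\,d_\ell .$$

Let $p$ be the largest power of two with $d_{p+1}\le n/2$. If there is no such $p\ge16$, then $\log_qT=O(1)$ and the size of the output proves the theorem. Otherwise $p=\Omega(\log_qT)$ and $4p\le\log T\le K$.

*The instance.* Form $G=\lfloor K/(3p+1)\rfloor\ge K/(8p)$ disjoint groups of states. Unused states get self-loops and emission scores $-\infty$. Each group has a *hub*, $p$ *choice* states, $p$ *gates* and $p$ *lanes*. Its transitions are

$$\text{hub}\to\text{each choice}\to\text{hub},\qquad \text{hub}\to\text{gate }\ell\to\text{lane }\ell\to\text{lane }\ell .$$

Transitions out of a state are equally likely. Adding the integer $\log(2p)$ to the emission scores of choices and gates cancels the transition scores, so we treat these as zero. Initial scores are equal, and we take them to be zero too.

At frame 0 only hubs can emit, with score 0. Lanes emit with score 0 at all later frames. *Stage* $\tau\in\{1,\dots,n\}$ consists of frames $2\tau-1$ and $2\tau$.

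* At frame $2\tau-1$, one choice state $k_{g,\tau}$ of group $g$ emits, with score $v_{g,\tau}\in\{0,\dots,2^{3\lambda}-1\}$. Gate $\ell$ emits with score 0 if $d_\ell$ divides $\tau-1$.
* At frame $2\tau$, hubs emit with score 0.

All other emission scores are $-\infty$. An input is an arbitrary choice of all pairs $(k_{g,\tau},v_{g,\tau})$. There are $2^H$ inputs, where $H=nG(\log p+3\lambda)$.

The hub of group $g$ has score $V_g(\tau)=\sum_{\sigma\le\tau}v_{g,\sigma}$ at frame $2\tau$. A *segment* of level $\ell$ is an interval of stages $(s,s+d_\ell]$, where $d_\ell$ divides $s$. Since $V_g$ is nondecreasing, lane $\ell$ has score $V_g(s)$ at frame $2\tau$ for every stage $\tau$ of this segment. This is also its max-marginal, because a path cannot leave a lane.

In both problems, the outputs for stages $s+d_\ell+1$ and $s+d_\ell$ therefore reveal the sum of the values $v_{g,\sigma}$ over the segment. Let *moment $\tau$* be the time at which the output for frame $2\tau$ is completed. Moments occur in decreasing order of $\tau$. The *deadline* of the segment is moment $s+d_\ell$.

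Fix the random bits so that the algorithm is correct on at least half of the inputs. Its configuration, including a step counter, has $O(qK\lambda)$ bits.

*Items.* For an integer $\tau\in[n/2,n]$ and each level $\ell\le p$, take the $C$ latest segments of level $\ell$ that end at or before stage $\tau-d_\ell$. They lie in $(\tau-d_{\ell+1},\tau-d_\ell]$, so the segments taken at different levels are disjoint. The outputs that reveal their sums all come after moment $\tau$. An *item* of $\tau$ is a group together with one of these segments. There are $CGp$ items.

A *probe* for an item is a read of one of its group's choice states, at an odd frame in the first half of its segment, made between moment $\tau$ and the deadline. An item of level $\ell$ is *cheap* if it receives fewer than $pd_\ell/32$ probes.

*Most items are not cheap.* Take an input on which the algorithm is correct, and suppose that at least half of the items of some $\tau$ are cheap. We describe this input by listing all its pairs, with a change for each cheap item. There are two types.

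(a) The probes find all $d_\ell/2$ finite entries in the first half of the segment. We omit the corresponding indices $k_{g,\sigma}$. Instead we specify which of the item's probes hit a finite entry for the first time. The number of possibilities is at most

$$\binom{\lfloor pd_\ell/32\rfloor}{d_\ell/2}\le(\mathrm e\,p/16)^{d_\ell/2}\le(p/4)^{d_\ell/2}.$$

This saves at least $d_\ell\ge2\lambda$ bits.

(b) The probes miss one of these finite entries. We omit its value and name its stage. This saves $3\lambda-\lambda=2\lambda$ bits.

We prefix the description with $\tau$, the configuration at moment $\tau$, and two bits per item saying whether it is of type (a), of type (b), or not cheap.

The input can be recovered by simulating the algorithm from moment $\tau$. For type (a), the specified hits let us answer every probe, and they reveal all omitted indices by the deadline. For type (b), the omitted value is not read before the deadline. At the deadline, the output gives the sum over the segment. All other values in that sum are listed, since items are disjoint, so the omitted value is determined. Hence every read can be answered when it occurs.

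The description is shorter than $H$ by at least

$$CGp\lambda-2CGp-O(qK\lambda)\;\ge\;c_0qK\lambda/16-O(qK\lambda)$$

bits, which is at least 3 for a large enough constant $c_0$. Fewer than a quarter of the inputs have descriptions this short. So there is an input on which, for every $\tau$, at least half of the items are not cheap.

*Counting reads.* On this input, give a read weight $32/(pd_\ell)$ each time it serves as a probe for an item of level $\ell$. Every item that is not cheap receives weight at least 1. The total weight over all $\tau$ is therefore at least $(n/2)(CGp/2)$.

Consider a read at stage $\sigma$, and let $\rho$ be the most recent moment when it is made. If it is a probe at level $\ell$, then $d_\ell/2<\rho-\sigma<d_{\ell+1}$. This holds for at most two levels. At each such level the read lies in one segment, and that segment is taken for at most $Cd_\ell$ values of $\tau$. So each read has total weight at most $64C/p$. The number of reads is at least

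$$\frac{nCGp}{4}\cdot\frac{p}{64C}=\frac{nGp^2}{256}=\Omega(KT\log_qT).\qquad\square$$

## 5 CONCLUSIONS

With exact arithmetic, the Viterbi table of any HMM can be replayed backwards within the time and memory that SIEVE-Middlepath spends on one path. Soft outputs and state-level lattices thus need $O(K+\log T)$ words and a logarithmic slowdown, and $N$-best lists need $O(N)$ further words. For sparse HMMs with $\log T\le K\le T^{O(1)}$, Theorems 1 and 4 determine the worst-case time of Problems 1 and 2 with $O(qK)$ words to be $\Theta(KT\log_qT)$, over the whole range from a few rows to the full table.

The lower bound concerns complete rows emitted in order. It does not apply to a single path, a sparse lattice or unordered output, and it is not matched by our upper bound on dense HMMs. Our results are for the max-product recursion, and we have not evaluated the algorithms experimentally. It remains open whether the slowdown of REWIND-Maskless can be made logarithmic, and whether a beam-pruned table can be reversed in near-linear time with memory proportional to the beam width.
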